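# Sharp Minimum Orbit Radius for Planar Guiding Vector Fields with Bounded Curvature, Bounded Steering Rate and a Small Singular Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent vector fields guide a nonholonomic robot onto a circle in finite time, along curves of continuous and bounded curvature. We determine how far such designs can be improved when the curvature is bounded by $\bar\kappa$ and its arc-length derivative, the steering rate, is bounded by $\sigma$. We consider continuous, time-invariant planar fields that attract every nonsingular point to a simple closed orbit and are locally Lipschitz away from the orbit and the singular set. If there are finitely many singular points, the orbit must enclose a disk of radius $c/\sqrt\sigma$, where $c\approx0.8654$, however large the finite bound $\bar\kappa$ is. The constant is sharp. More generally, suppose that the enclosed singular points lie in a disk of radius $\delta<1/\bar\kappa$ inside the orbit. We find the exact smallest orbit radius for every such triple $(\bar\kappa,\sigma,\delta)$ and attain it with an explicit finite-time field. The lower bound assumes neither symmetry nor finite-time convergence. It disappears at $\delta=1/\bar\kappa$, and also when the vector field is replaced by feedback of position and heading.

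## I. Introduction

Loitering, standoff tracking and periodic monitoring all require a nonholonomic robot to join a closed path and remain on it. A guiding vector field (VF) plans this motion by prescribing a heading at every position [2]. The plan is usable only if the robot can drive the integral curves of the field.

Two actuator limits matter. The largest steering or bank angle bounds the curvature by some $\bar\kappa$. That angle also changes at a limited speed. For a robot with a positive minimum speed, this bounds the derivative of curvature with respect to arc length, which we call the *steering rate*.

For a single path, these limits are well studied. Paths of bounded steering rate are constructed in [3], [4], and Kaya, Noakes and Schrader [5] minimize the largest steering rate of a curve with given length and end conditions. Clothoids, whose curvature is affine in arc length, are the basic pieces in these works. For curvature alone, the Pestov–Ionin theorem [6] states that a simple closed curve with $|\kappa|\le\bar\kappa$ encloses a disk of radius $1/\bar\kappa$.

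Work on VFs has concentrated on the first limit [7]–[9]. Qiao et al. [10] obtain asymptotic convergence to a circle of radius $r\ge6/\bar\kappa$. The closest work to ours is the finite-time curvature-constrained vector field (FT-C2VF) of Xiao et al. [1], which needs $r\ge2(1+\gamma)/\bar\kappa$ for an exponent $\gamma\in(0,1)$. Smooth steering is a main aim of that design: its curvature is continuous and monotone in the radius, and it is evaluated by the variation of the angular velocity. These are sufficient conditions for particular families of fields. To our knowledge, it has not been determined how gently an arbitrary field can steer.

There are two difficulties. The first is that the obstruction is invisible on a single path. A circle has zero steering rate, and it can be joined from any configuration at an arbitrarily small rate. The second is that a competing field may be asymmetric and may spiral forever, so the question is not a two-point boundary value problem. We handle both by sliding a family of clothoids against the whole field until they first touch. The idea of sliding a barrier comes from elliptic equations [11].

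Our contributions are as follows. They concern the admissible fields of Definition 1.

First, for every steering-rate bound $\sigma$ and every $\delta<1/\bar\kappa$, we construct a finite-time field for a circle of an explicit radius $r^*(\bar\kappa,\sigma,\delta)$. Its singular set is a disk of radius $\delta$, which is a point when $\delta=0$ (Theorem 1).

Second, we prove that this field is optimal. If the singular points inside the target path lie in a disk of radius $\delta<1/\bar\kappa$ contained in its interior, then the path, whatever its shape, encloses a disk of radius $r^*$ (Theorem 2).

Third, we show that $r^*\sim c/\sqrt\sigma$ as $\sigma\to0$, with the same constant for all finite $\bar\kappa$ and all $\delta<1/\bar\kappa$ (Theorem 3). In contrast, every radius above $1/\bar\kappa$ is feasible if $\delta=1/\bar\kappa$, or if no VF is used (Propositions 1 and 2).

Finally, we compare the FT-C2VF with the optimum. Its steering rate is unbounded for $\gamma<1/3$. For $\gamma=1/3$ and small $\sigma/\bar\kappa^2$, numerical evaluation puts its radius about 4% above the minimum.

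Section II states the problem, Section III constructs the field, and Section IV gives the lower bound. Section V contains the comparison and Section VI concludes. Proofs are in the appendices.

*Notations:* We identify $\mathbb R^2$ with $\mathbb C$, and $E$ is the rotation by $90^\circ$. The circle of radius $r$ about the origin is $\mathcal M_r$. A dot denotes differentiation with respect to arc length $s$. Decimal values are numerical evaluations of exactly defined quantities, and no proof uses them.

*Basic concepts:* For a continuous field $\chi:\mathbb R^2\to\mathbb R^2$, let $\mathcal W=\chi^{-1}(0)$ be its singular set and let $\hat\chi=\chi/\|\chi\|$. An *integral curve* is a solution of $\dot\xi=\hat\chi(\xi)$ in $\mathbb R^2\setminus\mathcal W$. We use the Poincaré index theorem for continuous fields [12, Ch. VII]: a simple closed integral curve encloses a singular point, and if it encloses finitely many, their indices sum to one.

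## II. Problem Formulation

### A. Kinematics and Actuator Constraints

A robot with position $\xi$ and heading $\theta$ moves by $\dot\xi=e^{i\theta}$, $\dot\theta=\kappa$. Given $\bar\kappa,\sigma\in(0,\infty)$, we require

$$|\kappa(s)|\le\bar\kappa,\qquad|\kappa(s_1)-\kappa(s_2)|\le\sigma|s_1-s_2|.\tag{1}$$

At constant speed $v$, a bound $\bar\alpha$ on angular acceleration is exactly the second condition with $\sigma=\bar\alpha/v^2$.

Put $z=\|\xi\|^2/2$, $w=\xi^\top\dot\xi$ and $h=(E\xi)^\top\dot\xi$. Then

$$w^2+h^2=2z,\qquad\dot z=w,\qquad\dot h=\kappa w,\qquad\dot w=1-\kappa h.\tag{2}$$

Given a field, we regard $w$ and $h$ as functions of position by setting $\dot\xi=\hat\chi(\xi)$.

### B. The Minimum-Radius Problem

**Definition 1 (Admissible field).** Let $\mathcal P$ be a simple closed curve with interior $\Omega$. A continuous field $\chi$ is *admissible* for $\mathcal P$ if the following hold.

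- **A1.** $\mathcal P$ is a closed integral curve, and $\chi$ is locally Lipschitz off $\mathcal P\cup\mathcal W$.
- **A2.** Every integral curve is $C^2$ and satisfies (1).
- **A3.** Every maximal integral curve is defined for all large $s$ and converges to $\mathcal P$.

It is a *finite-time* field if every solution of $\mathrm d\xi/\mathrm dt=\chi(\xi)$ starting outside $\mathcal W$ lies on $\mathcal P$ from some finite time on.

Thus a finite-time admissible field for a circle is an FT-C2VF in the sense of [1, Def. 2] that also respects the steering-rate bound. Since A2 and A3 ask nothing at singular points, the size of the singular set must enter the problem.

**Definition 2 (Core).** A *core* of radius $\delta\ge0$ is a closed disk of that radius which lies in $\Omega$ and contains $\mathcal W\cap\Omega$.

**Lemma 1.** Let $\chi$ be admissible.

1. If $\chi$ has a core of radius $\delta<1/\bar\kappa$ centered at the origin, then there is $b>\delta$ such that $w(\xi)>0$ for $\delta<\|\xi\|<b$.
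2. If $\mathcal W\cap\Omega$ is finite, it is a single point. Hence $\chi$ has a core of radius zero.

*Proof:* See Appendix A-A. ∎

For unit fields with straight integral curves, a related radial structure of singular points is known from [13].

**Problem 1.** Given $\bar\kappa$, $\sigma$ and $0\le\delta<1/\bar\kappa$, find the smallest inradius of a path that has an admissible field with a core of radius $\delta$.

## III. Design of the Optimal Vector Field

We use the complementary-gain form of [1], with a factor that vanishes on the core:

$$\chi(\xi)=2\Big(1-\frac{\delta}{\|\xi\|}\Big)\big(\psi_\tau E\xi+\psi_\nu\xi\big)\quad\text{for }\|\xi\|>\delta,\tag{3}$$

and $\chi(\xi)=0$ otherwise. We specify the gains through the support function of one integral curve. From now on, $t$ denotes the angle through which that curve still has to turn before it lands on $\mathcal M_r$.

A *profile* is a function $H\in C^2([0,T))$, $0<T\le\infty$, with $H(0)=r$ and $H'(0)=H''(0)=0$, such that $R:=H+H''$ is positive, locally Lipschitz, and

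$$R\ge1/\bar\kappa,\qquad|R'|\le\sigma R^3\quad\text{a.e.}\tag{4}$$

Let $\varrho=(H^2+H'^2)^{1/2}$, so that $\varrho\varrho'=H'R$. The profile is *inner* if $H'<0$ on $(0,T)$ and $\varrho\to\delta$ as $t\to T$. It is *outer* if $H'>0$ on $(0,T)$ and $\varrho\to\infty$. In both cases $\varrho$ is strictly monotone. An inner and an outer profile therefore define gains at every radius above $\delta$ by

$$\psi_\tau=H(t)/\varrho(t),\qquad\psi_\nu=-H'(t)/\varrho(t)\qquad\text{at }\|\xi\|=\varrho(t).\tag{5}$$

**Lemma 2.** For any inner and outer profile, (3) and (5) define a finite-time admissible field for $\mathcal M_r$ with $\mathcal W=\{\|\xi\|\le\delta\}$. Its curvature at radius $\varrho(t)$ is $1/R(t)$.

*Proof:* See Appendix A-B. ∎

An outer profile exists for every $r\ge1/\bar\kappa$. With $\lambda=\sigma r^2$, take

$$H(t)=\frac{r}{1+\lambda^2}\big(e^{\lambda t}+\lambda^2\cos t-\lambda\sin t\big),\qquad t\ge0.\tag{6}$$

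Here $R=re^{\lambda t}$ satisfies (4), and $H'$ is a positive multiple of $e^{\lambda t}-\lambda\sin t-\cos t$, which is positive for $t>0$.

Inside the circle, we let the curvature grow backward from the landing point as fast as (1) permits. This gives a clothoid, continued by a circular arc if the curvature reaches $\bar\kappa$. For a landing radius $a\ge1/\bar\kappa$, define

$$R_a(t)=\max\big\{1/\bar\kappa,\ (a^{-2}+2\sigma t)^{-1/2}\big\},$$

$$H_a(t)=a\cos t+\int_0^tR_a(\tau)\sin(t-\tau)\,\mathrm d\tau,\qquad d(a)=\min_{0\le t\le2\pi}H_a(t).\tag{7}$$

Then $H_a+H_a''=R_a$ satisfies (4). The function $d$ is jointly continuous in $(a,\bar\kappa,\sigma)$, and $d(1/\bar\kappa)=1/\bar\kappa$. Geometrically, $d(a)$ is the signed distance by which the backward curve first misses the center.

**Lemma 3.** Let $a>1/\bar\kappa$, where $\bar\kappa=\infty$ is allowed.

1. There is $T_a\in(\pi,2\pi)$, continuous in $a$, such that $H_a'<0$ on $(0,T_a)$ and $H_a'>0$ on $(T_a,2\pi]$. In particular, $d(a)=H_a(T_a)$.
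2. $\max\{a-2\pi\sigma a^3,\ 2/\bar\kappa-a\}\le d(a)\le2/\bar\kappa+\sqrt{\pi/\sigma}-a$.
3. $d(a)$ is nonincreasing in $\bar\kappa$ and strictly decreasing in $\sigma$.

*Proof:* See Appendix A-C. ∎

By item 2, the following radius is finite for every $0\le\delta<1/\bar\kappa$:

$$r^*(\bar\kappa,\sigma,\delta):=\min\{a\ge1/\bar\kappa:\ d(a)\le\delta\}.\tag{8}$$

**Theorem 1 (Construction).** Let $0\le\delta<1/\bar\kappa$. The circle of radius $r^*(\bar\kappa,\sigma,\delta)$ has a finite-time admissible field with $\mathcal W=\{\|\xi\|\le\delta\}$. Its curvature is positive, continuous and nonincreasing in $\|\xi\|$.

*Proof:* By continuity, $r^*>1/\bar\kappa$ and $d(r^*)=\delta$. By Lemma 3, $H_{r^*}$ restricted to $[0,T_{r^*})$ is an inner profile. Apply Lemma 2 with the outer profile (6). The curvature is monotone because $R$ is nonincreasing in $t$ inside the circle and increasing in $t$ outside. ∎

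## IV. Lower Bound and Sharpness Results

Our main result is that no other admissible field or path does better.

**Theorem 2 (Lower bound).** Let $\chi$ be admissible for a simple closed curve $\mathcal P$, with a core of radius $\delta<1/\bar\kappa$ centered at $p$. Then

$$\operatorname{dist}(p,\mathcal P)\ge r^*(\bar\kappa,\sigma,\delta).$$

In particular, if $\mathcal P$ encloses finitely many singular points, it encloses an open disk of radius $r^*(\bar\kappa,\sigma,0)$.

*Proof:* See Appendix B-A. ∎

Theorems 1 and 2 solve Problem 1. The mechanism is easiest to see for $\delta=0$. Bounded curvature forces the integral curves to leave the singular point radially. A curve of nearly constant positive curvature soon turns back toward its starting point, where it would meet the outgoing curves. The field must therefore reduce its curvature substantially within one turn.

To describe $r^*$, note that scaling gives $d(a)=aD(\bar\kappa a,\sigma a^2)$, where $D(k,\lambda)$ is the value of $d(1)$ for the bounds $(k,\lambda)$. By Lemma 3, $D(\infty,\cdot)$ has exactly one zero $\lambda^*$. Let $T^*$ be the corresponding angle $T_1$, and set

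$$c=\sqrt{\lambda^*}\approx0.8654,\qquad k^*=\sqrt{1+2\lambda^*T^*}\approx2.647.\tag{9}$$

**Theorem 3 (Size of the optimal radius).** Write $r_0^*=r^*(\bar\kappa,\sigma,0)$.

1. The circle $\mathcal M_r$ has an admissible field with finitely many singular points if and only if $r\ge r_0^*$. The field can then be chosen finite-time.
2. We have
$$\max\Big\{\frac2{\bar\kappa},\frac c{\sqrt\sigma}\Big\}\le r_0^*\le\frac2{\bar\kappa}+\sqrt{\frac\pi\sigma}.$$
Moreover, $r_0^*=c/\sqrt\sigma$ whenever $\sigma\le(c\bar\kappa/k^*)^2\approx0.1069\,\bar\kappa^2$.
3. For every fixed $\bar\kappa$ and $0\le\delta<1/\bar\kappa$,
$$r^*(\bar\kappa,\sigma,\delta)\ge\sqrt{\frac{1-\bar\kappa\delta}{2\pi\sigma}},\qquad\lim_{\sigma\to0^+}\sqrt\sigma\;r^*(\bar\kappa,\sigma,\delta)=c.$$

*Proof:* See Appendix B-B. ∎

**Remark 1.** Consider the periodic monitoring task of [1] at constant speed $v$, with angular acceleration at most $\bar\alpha$. For an admissible field with finitely many singular points, the orbit has length at least $2\pi r_0^*$. The revisit period is therefore at least $2\pi c/\sqrt{\bar\alpha}\approx5.44/\sqrt{\bar\alpha}$. This bound does not depend on the speed, the turning radius or the shape of the orbit. ◀

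The bound $c/\sqrt\sigma$ does not involve $\bar\kappa$, yet it fails without some finite curvature bound. The condition $\delta<1/\bar\kappa$ cannot be weakened either.

**Proposition 1.** Let $0\le\delta<r$ and $\sigma>0$. Then $\mathcal M_r$ has a finite-time field with $\mathcal W=\{\|\xi\|\le\delta\}$ that satisfies A1–A3 with $\bar\kappa=1/\delta$. For $\delta=0$, this means that the curvature bound is omitted.

*Proof:* See Appendix B-C. ∎

In [1], designing a field is a sufficient way to solve the planning problem. By the next proposition and Theorem 3, under (1) this step can enlarge the orbit by an unbounded factor when the field has finitely many singular points. The proof applies Korobov's controllability-function method [14] with a quadratic form of the kind used in [15].

**Proposition 2.** For every $r>1/\bar\kappa$ and every $\sigma>0$, there is a continuous feedback $\kappa=\kappa(\xi,\theta)$ on $\mathbb R^2\times\mathbb S^1$ under which every trajectory satisfies (1) and follows $\mathcal M_r$ after a finite length.

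*Proof:* See Appendix B-D. ∎

## V. Numerical Values and Method Comparison

The constants (9) describe the clothoid that leaves the center of the unit circle and osculates that circle after less than one turn. Its length $L$ satisfies

$$\int_0^Le^{i(s+\lambda^*s^2/2)}\,\mathrm ds=i.$$

Solving this equation numerically gives $\lambda^*\approx0.7490$, $L\approx2.199$ and $T^*\approx4.009$.

The FT-C2VF uses $\psi_\tau=1-(1-\eta)^{1+\gamma}$ for $\eta=\|\xi\|/r\le1$, and $\psi_\tau(\eta)=\psi_\tau(1/\eta)$ for $\eta>1$. Its curvature is $(\psi_\tau/\eta+\psi_\tau')/r$ [1, Lemma 2], and $\dot\eta=\psi_\nu/r$. Its steering rate is therefore $S_\gamma(\eta)/r^2$ inside the circle and $\eta^{-4}S_\gamma(1/\eta)/r^2$ outside, where

$$S_\gamma=\Big(\frac{\psi_\tau-\eta\psi_\tau'}{\eta^2}-\psi_\tau''\Big)\sqrt{1-\psi_\tau^2}.$$

As $\eta\to1^-$, we have $S_\gamma\sim\sqrt2\,\gamma(1+\gamma)(1-\eta)^{(3\gamma-1)/2}$. Hence the rate is bounded exactly when $\gamma\ge1/3$. With $x=(1-\eta)^{1/3}$,

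$$S_{1/3}=\sqrt{2-x^4}\,\Big(\frac79-\frac{1+2x}{3(1+x+x^2)^2}\Big).$$

Table I lists the resulting values. Its last column applies when the steering rate is the active constraint.

**Table I. Steering demand of finite-time fields with one singular point**

| Field | Supremum of $r\kappa$ | Supremum of $r^2\lvert\dot\kappa\rvert$ | Least $r\sqrt\sigma$ |
|---|---|---|---|
| FT-C2VF, $\gamma<1/3$ | $2(1+\gamma)$ | $\infty$ | infeasible |
| FT-C2VF, $\gamma=1/2$ (used in [1]) | 3 | 1.20 | 1.09 |
| FT-C2VF, $\gamma=1/3$ | 2.667 | 0.811 | 0.900 |
| Theorem 1 (optimal) | 2.647 | 0.749 | 0.865 |

In this regime, changing $\gamma$ from $1/2$ to $1/3$ recovers most of the possible improvement. The field of Theorem 1 recovers the rest.

## VI. Conclusion and Future Work

We have found the smallest orbit of an admissible planar field under simultaneous curvature and steering-rate bounds, for every core smaller than the turning circle. The optimal radius grows like $c/\sqrt\sigma$ as the steering becomes slow, although following the orbit requires no change of steering.

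Three questions remain open. 1) Our theorems concern the reference field. We have not designed a controller that tracks the optimal field while respecting the rate bound during heading alignment. 2) For a prescribed noncircular path, Theorem 2 gives only a necessary condition. 3) The argument is planar, and it does not cover fields in three dimensions or with virtual coordinates.

## Appendix A. Proofs for Sections II and III

### A. Proof of Lemma 1

We prove the following local statement. Let $0\le\delta<b\le1/\bar\kappa$. Suppose that the disk $\{\|\xi\|<b\}$ lies in $\Omega$ and meets $\mathcal W$, and that all its singular points satisfy $\|\xi\|\le\delta$. Then $w>0$ for $\delta<\|\xi\|<b$.

Fix $\beta\in(\delta,b)$ and let $B=\{\|\xi\|<\beta\}$. By (2), integral curves in $\bar B$ satisfy

$$\ddot z=\dot w\ge1-\bar\kappa\beta>0.\tag{10}$$

Since $|w|\le\beta$, integral arcs in $\bar B$ have uniformly bounded length. Let $U$ be the set of points of $B$ reached by an integral arc that starts on $\partial B$ and stays in $\bar B$.

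*The set $U$ is closed in $B$.* Take such arcs whose endpoints converge to a point of $B$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to an arc starting on $\partial B$, hence at a nonsingular point. The limit is an integral curve until it first meets $\mathcal W$. By A3 it never does, so its endpoint belongs to $U$.

*The set $U$ is open.* Along an arc from $\partial B$ to a point of $U$, the function $z$ is convex and ends below its initial value. Hence the arc enters $B$ transversally, and its backward continuation leaves $\bar B$. The field $\hat\chi$ is locally Lipschitz near this arc. By continuous dependence, the backward curves from nearby points also leave $\bar B$.

The disk $B$ is connected and contains a singular point, which is not in $U$. Therefore $U$ is empty, and $w\ge0$ on $\partial B$. This holds for every $\beta\in(\delta,b)$. If $w$ vanished at a point of the annulus, then (10) would make it negative slightly earlier on the same integral curve. Thus $w>0$.

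The index theorem shows that every core contains a singular point, so item 1 follows by taking $b$ close to $\delta$. If $\mathcal W\cap\Omega$ is finite, apply the local statement with $\delta=0$ about each of its points. The field points outward on small circles about each point, so each has index one. The indices sum to one, which proves item 2. ∎

### B. Proof of Lemma 2

For either profile, let $\zeta(t)=e^{-it}(H-iH')$. Then $\|\zeta\|=\varrho$ and $\zeta'=-ie^{-it}R$. Traversed with decreasing $t$, this curve has unit tangent $ie^{-it}$, curvature $1/R$ and steering rate $|R'|/R^3$. By (4), it satisfies (1). At $t=0$ it meets $\mathcal M_r$ tangentially with curvature $1/r$, so it still satisfies (1) when continued along the circle.

Since $\varrho'\ne0$ on $(0,T)$, the gains (5) are $C^1$ functions of the radius away from $r$. They tend to $(\psi_\tau,\psi_\nu)=(1,0)$ at $r$. Also $\|\chi\|=2\max\{\|\xi\|-\delta,0\}$. Thus $\chi$ is continuous, has the stated singular set, and satisfies A1. Furthermore,

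$$\hat\chi(\zeta)=(-H'+iH)\,\zeta/\varrho^2=ie^{-it}.$$

By rotational symmetry and uniqueness, the integral curves off $\mathcal M_r$ are pieces of rotated copies of the two curves $\zeta$. Each reaches $\mathcal M_r$ after a finite length, along which $\|\chi\|$ is bounded away from zero. None can leave the circle, because $\psi_\nu$ has the sign of $r-\|\xi\|$. This gives A2, A3 and finite-time convergence. ∎

### C. Proof of Lemma 3

Let $f=-R_a'$. This function equals $\sigma R_a^3$ until $R_a$ reaches $1/\bar\kappa$, and it is zero afterward. It is nonnegative, nonincreasing, and strictly decreasing near zero. Put $w_a=-H_a'$. Integration by parts in (7) gives

$$H_a(t)=a-\int_0^tf(\tau)\big(1-\cos(t-\tau)\big)\mathrm d\tau,\qquad w_a'(t)+iw_a(t)=\int_0^tf(\tau)e^{i(t-\tau)}\mathrm d\tau.\tag{11}$$

*1)* By (11), $w_a>0$ on $(0,\pi]$, while

$$w_a(2\pi)=-\int_0^\pi\big(f(\tau)-f(\tau+\pi)\big)\sin\tau\,\mathrm d\tau<0.$$

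Suppose that $w_a(t)=0$ for some $t\in(\pi,2\pi)$. Multiply the second identity in (11) by $e^{-it/2}$ and take imaginary parts:

$$-w_a'(t)\sin\frac t2=\int_0^{t/2}\big(f(\tau)-f(t-\tau)\big)\sin\Big(\frac t2-\tau\Big)\mathrm d\tau>0.$$

Hence $w_a'<0$ at every such zero, so there is exactly one, $T_a$. It is continuous in $a$ because $w_a(t)$ is jointly continuous and changes sign only there.

*2)* The two lower bounds follow from (11), using $f\le\sigma a^3$ and $\int_0^\infty f\le a-1/\bar\kappa$, respectively. For the upper bound, (7) gives

$$d(a)\le H_a(\pi)\le-a+\frac2{\bar\kappa}+\frac1{\sqrt{2\sigma}}\int_0^\pi\frac{\sin\tau}{\sqrt\tau}\,\mathrm d\tau.$$

By the Cauchy–Schwarz inequality and $\sin\tau\le\tau$, the last integral is at most $\sqrt{2\pi}$.

*3)* Raising $\bar\kappa$ increases $f$ pointwise, so by (11) it cannot increase $H_a$. Next, $\partial_\sigma R_a(\tau)=-\tau f(\tau)/\sigma$ almost everywhere. Hold $T=T_a$ fixed. Since $\int_0^Tf(\tau)\sin(T-\tau)\,\mathrm d\tau=0$,

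$$\partial_\sigma H_a(T)=-\frac1\sigma\int_0^T(\tau-T+\pi)\sin(T-\tau)f(\tau)\,\mathrm d\tau<0.$$

The sign holds because $(\pi-x)\sin x>0$ almost everywhere on $(0,2\pi)$. Thus, at every $\sigma$, each sufficiently small increase of $\sigma$ strictly lowers $d(a)$. A continuous function with this property is strictly decreasing. ∎

## Appendix B. Proofs for Section IV

### A. Proof of Theorem 2

Translate $p$ to the origin and let $\ell=\operatorname{dist}(0,\mathcal P)$. There are no singular points with $\delta<\|\xi\|\le\ell$. The proof has four steps.

*1) The first circle of tangency.* By Lemma 1, $w>0$ just outside the core. At a point of $\mathcal P$ nearest to the origin, $w=0$. Hence there are $r_1\in(\delta,\ell]$ and a point $\xi_*$ such that

$$w>0\ \text{ on }\ \mathcal A:=\{\delta<\|\xi\|<r_1\},\qquad\|\xi_*\|=r_1,\qquad w(\xi_*)=0.$$

The radius decreases along the backward integral curve from any $\xi\in\mathcal A$. That curve therefore stays in $\mathcal A$ for all lengths less than $\|\xi\|-\delta$.

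If $r_1<1/\bar\kappa$, integrating $\dot w\ge1-\bar\kappa r_1$ along this curve gives $w(\xi)\ge(1-\bar\kappa r_1)(\|\xi\|-\delta)$. Letting $\xi\to\xi_*$ gives a contradiction. So $r_1\ge1/\bar\kappa$.

It suffices to prove $r_1\ge r^*$. Assume that $r_1<r^*$.

*2) The barriers.* By (8), $d>\delta$ on $[1/\bar\kappa,r_1]$. By continuity and compactness, we can choose $\bar\kappa_1>\bar\kappa$ and $\sigma_1>\sigma$ such that the function $d$ built from $(\bar\kappa_1,\sigma_1)$ has minimum $d_0>\delta$ on $I=[1/\bar\kappa_1,r_1]$. For the rest of this proof, $R_a$, $H_a$, $w_a$, $T_a$ and $d$ refer to these larger bounds.

For $a\in I$ with $a>1/\bar\kappa_1$, we have $H_a\ge d_0>0$ on $[0,T_a]$. On that interval, $\varrho_a=(H_a^2+w_a^2)^{1/2}$ decreases strictly from $a$ to $d(a)$. Define

$$W_a(\varrho_a(t))=w_a(t)\quad(0\le t\le T_a),\qquad W_a=0\ \text{ outside }[d(a),a],$$

and let $W_{1/\bar\kappa_1}\equiv0$.

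The function $W_a(\rho)$ is jointly continuous in $(a,\rho)$. Indeed, for $a>1/\bar\kappa_1$ it equals $w_a(t)$, where $t\in[0,T_a]$ is the unique parameter for which $\varrho_a(t)$ is the point of $[d(a),a]$ nearest to $\rho$. This parameter is continuous by uniqueness and the continuity of $T_a$. As $a\to1/\bar\kappa_1$, we have $w_a\to0$ uniformly by (11).

*3) Sliding.* We claim that

$$w(\xi)>W_a(\|\xi\|)\qquad\text{for all }\xi\in\mathcal A\text{ and }1/\bar\kappa_1\le a<r_1.\tag{12}$$

Suppose that (12) fails for some $a_1<r_1$. Since $w>0$ on $\mathcal A$, every violating pair $(a,\xi)$ with $a\le a_1$ satisfies $d_0\le\|\xi\|\le a_1$. These pairs therefore form a compact set. Choose one, $(a,\xi_0)$, with least $a$. Then $a>1/\bar\kappa_1$, and continuity in $a$ gives

$$w(\xi)\ge W_a(\|\xi\|)\ \text{ on }\mathcal A,\qquad w_0:=w(\xi_0)=W_a(\|\xi_0\|)>0.$$

Near $z_0=\|\xi_0\|^2/2$, use $z$ as the parameter along the integral curve through $\xi_0$. Also use $z=\varrho_a^2/2$ as the parameter along the barrier, where $\mathrm dz/\mathrm dt=-w_aR_a$. Since $w^2+h^2=2z=w_a^2+H_a^2$, we have $|h|\le H_a$ near $z_0$, with equality at $z_0$. Replacing $(h,\kappa)$ by $(-h,-\kappa)$ preserves (1) and (2), so we may assume $h(z_0)=H_a(z_0)$.

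Thus $G=H_a-h$ is a nonnegative $C^1$ function of $z$ with $G(z_0)=0$. Writing $K=1/R_a$, we have

$$\frac{\mathrm dG}{\mathrm dz}=K-\kappa.$$

It follows that $K(z_0)=\kappa(z_0)\le\bar\kappa<\bar\kappa_1$. The contact therefore lies on the clothoid part of the barrier, where $\mathrm dK/\mathrm dz=-\sigma_1/w_a$. On the other hand, (1) and $\dot z=w$ give

$$\kappa(z)\ge\kappa(z_0)-\big(\sigma+o(1)\big)\frac{z-z_0}{w_0}\qquad\text{as }z\downarrow z_0.$$

Since $\sigma_1>\sigma$, we get $\mathrm dG/\mathrm dz<0$ just to the right of $z_0$. This contradicts $G\ge0$ and proves (12). Letting $a\uparrow r_1$, we obtain

$$w(\xi)\ge W_{r_1}(\|\xi\|)\qquad\text{on }\mathcal A.\tag{13}$$

*4) Contradiction at the tangency point.* Put $y=(r_1^2-\|\xi\|^2)/2$. Along the barrier with $a=r_1>1/\bar\kappa_1$, (11) gives

$$w_a\sim\sigma_1r_1^3t^2/2,\qquad y=\int_0^tw_aR_a\,\mathrm d\tau\sim\sigma_1r_1^4t^3/6\qquad\text{as }t\to0.$$

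Fix $\sigma_2\in(\sigma,\sigma_1)$. By (13), all points of $\mathcal A$ with sufficiently small $y$ satisfy

$$w\ge3(\sigma_2r_1/6)^{1/3}\,y^{2/3}.\tag{14}$$

Take points of $\mathcal A$ tending to $\xi_*$, and let $\xi_n(\cdot)$ be the integral curves passing through them at $s=0$. For a small fixed $\epsilon>0$ and all large $n$, Step 1 shows that these curves stay in the region of (14) on $[-\epsilon,0]$. Integrating $\dot y=-w$ gives

$$y(\xi_n(-s))\ge\sigma_2r_1s^3/6,\qquad0\le s\le\epsilon.\tag{15}$$

A subsequence converges uniformly to an integral curve $\xi(\cdot)$ with $\xi(0)=\xi_*$, which also satisfies (15). Continue it past $s=0$ by Peano's theorem. The continued curve is an integral curve, so A2 applies to it, even if $\xi_*\in\mathcal P$.

Along this curve, $w(0)=0$ and $w\ge0$ for $s<0$. Hence $\dot w(0)\le0$. If $\dot w(0)<0$, then for small $s>0$ the curve lies in $\mathcal A$ and has $w<0$, which is impossible. Therefore $y$, $\dot y$ and $\ddot y$ all vanish at $s=0$. By (1) and (2), $\ddot y=\kappa h-1$ is Lipschitz, and almost everywhere

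$$\Big|\frac{\mathrm d^3y}{\mathrm ds^3}\Big|=|\dot\kappa h+\kappa^2w|\le\sigma r_1+o(1)\qquad\text{as }s\to0.$$

Thus $y(\xi(-s))\le(\sigma r_1+o(1))s^3/6$, contradicting (15).

Hence $\ell\ge r_1\ge r^*$. The last assertion of the theorem follows from item 2 of Lemma 1. ∎

### B. Proof of Theorem 3

*1)* Necessity follows from Theorem 2. For sufficiency, dilate the field of Theorem 1 by the factor $r/r_0^*\ge1$. This increases neither the curvature nor the steering rate.

*2)* Since $d(r_0^*)=0$, item 2 of Lemma 3 gives $2/\bar\kappa\le r_0^*\le2/\bar\kappa+\sqrt{\pi/\sigma}$. Item 3 gives

$$D\big(\infty,\sigma(r_0^*)^2\big)\le D\big(\bar\kappa r_0^*,\sigma(r_0^*)^2\big)=0,$$

so $\sigma(r_0^*)^2\ge\lambda^*$.

Now let $a=c/\sqrt\sigma$ and suppose that $\bar\kappa a\ge k^*$. The curvature bound is then inactive on $[0,T^*)$, so $H_a(T^*)=0$. Hence $d(a)\le0$ and $r_0^*\le a$.

*3)* Item 2 of Lemma 3 gives $\delta=d(r^*)\ge r^*-2\pi\sigma(r^*)^3$. Since $r^*\ge1/\bar\kappa$,

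$$2\pi\sigma(r^*)^2\ge1-\delta/r^*\ge1-\bar\kappa\delta.$$

In particular, $r^*\to\infty$ as $\sigma\to0$. Thus $D(\infty,\sigma(r^*)^2)\le\delta/r^*\to0$, and strict monotonicity of $D(\infty,\cdot)$ yields $\liminf\sigma(r^*)^2\ge\lambda^*$. Conversely, (8) gives $r^*\le r_0^*$, and $r_0^*=c/\sqrt\sigma$ for small $\sigma$. ∎

### C. Proof of Proposition 1

Let $g(x)=(1+x^3)^{-1/6}$ on $[0,\infty)$. Then $g(0)=1$, $g'(0)=g''(0)=0$, and $g'<0$ for $x>0$. There is also a constant $C$ with $|g'|,|g''|,|g'''|\le Cg^3$.

Put $H(t)=\delta+(r-\delta)g(\epsilon t)$. For small $\epsilon>0$,

$$R=\delta+(r-\delta)(g+\epsilon^2g'')\ge\delta+\tfrac12(r-\delta)g,$$

$$|R'|\le2C\epsilon(r-\delta)g^3\le\frac{16C\epsilon}{(r-\delta)^2}R^3.$$

Also $\varrho\to\delta$ as $t\to\infty$. For small enough $\epsilon$, $H$ is therefore an inner profile with $\bar\kappa=1/\delta$. Apply Lemma 2 with (6). Its proof is unchanged when the curvature bound is omitted. ∎

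### D. Proof of Proposition 2

Write $\kappa=1/(r+\nu)$ and $x=h-r$. With the heading $\theta$ as the independent variable, (2) becomes

$$x'=w,\qquad w'=\nu-x.$$

For $m>0$, define

$$e=mx+w,\qquad q=2x^2+w^2+e^2,\qquad F=m^2(1+m^2)q.$$

For $(x,w)\ne0$,

$$m\,\partial_m\ln F=2+\frac{2m^2}{1+m^2}+\frac{2e(e-w)}q\in[1,7].$$

Given a small $\epsilon>0$, the equation $F=\epsilon^2$ therefore defines a unique smooth function $m(x,w)$ away from the origin. Moreover, $m\to\infty$ exactly when $(x,w)\to0$. Set $\nu=-m(e+w)$, with $\nu=0$ at the origin. Since $|\nu|\le2m\sqrt q=2\epsilon/\sqrt{1+m^2}$, this feedback is continuous and bounded.

With $m$ held fixed, direct differentiation gives

$$q'=-m\big(q+(e+w)^2\big)\in[-3mq,-mq].$$

Because $F$ is constant along trajectories, $m^2/7\le m'\le3m^2$. Hence $m$ becomes infinite after a finite turning angle, and $(x,w)$ reaches the origin. It cannot leave, since $1/m$ decreases away from the origin. At the origin $h=r$ and $w=0$, so the robot follows $\mathcal M_r$.

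Finally, $m\sqrt q\le\epsilon$ and $m^2\sqrt q\le\epsilon$, so

$$|\nu'|=|2m'e+m^2w+2m(\nu-x)|\le13\epsilon.$$

It follows that

$$\frac1{r+2\epsilon}\le\kappa\le\frac1{r-2\epsilon},\qquad|\dot\kappa|\le\frac{13\epsilon}{(r-2\epsilon)^3}.$$

The length traveled before reaching $\mathcal M_r$ is thus finite, and (1) holds for small $\epsilon$. ∎
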